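# Minimax regret for learning in lost-sales inventory systems with lead times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inventory control with lost sales, a lead time $L$, and censored i.i.d. demand from an unknown distribution. Regret over $T$ periods is measured against the best base-stock level in $[0,U]$. For fixed holding and penalty costs $h,p$, Agrawal and Jia proved the bound $\tilde O((L+1)U\sqrt T+DU^2)$. Here $D$ is the expected time to sell one unit, and zero demand must have positive probability. We show that for $T\ge L\ge1$ the minimax regret is $\tilde\Theta(U+U\sqrt T/L)$. The leading term is smaller by a factor of order $L^2$, the parameter $D$ disappears, and nothing is assumed about the demand distribution. When $p\ge h$, the dependence on $h$ and $p$ is also optimal up to logarithms. The upper bound rests on a dichotomy that can be tested from sales data: either a constant-order policy essentially matches every base-stock policy, or the best base-stock level lies in a short, identifiable interval.

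## 1 Introduction

A retailer who loses unmet demand observes sales but not demand, so her orders determine what she learns. If orders take $L$ periods to arrive, she also waits $L$ periods before any correction takes effect. Optimal policies for this system are complicated even when the demand distribution is known. The customary benchmark is therefore the best base-stock policy, which is asymptotically optimal as the lost-sales penalty grows [9].

Learning algorithms for this benchmark first achieved regret of order $T^{2/3}$ [8], and then $\sqrt T$ with a factor exponential in $L$ [17]. Agrawal and Jia [1] reduced that factor to a linear one. This paper determines the correct dependence on $L$.

We use two ideas. The first is a pathwise analysis of gradient descent on the base-stock level. Over an interval of length $R$, its regret has leading term $O(R\sqrt{hpT})$ for every $L$. The second is that the learner need not play base-stock policies in order to compete with them. Ordering a constant amount in every period is cheaper to learn. We prove that whenever constant orders fall short of the benchmark, the best base-stock level can be confined to an interval of length $\tilde O(U/L)$, for fixed $h,p$. Gradient descent is then run on that interval.

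**Organization.** The rest of this section gives the model, the results and the related work. Section 2 develops the structural facts, and Section 3 presents the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes, and the longer proofs are in the appendices.

### 1.1 Problem formulation

We use the model of [1]. The integers $L\ge0$, $T\ge1$ and the reals $h,p,U>0$ are known. The system starts *empty*, with no stock and no outstanding orders. In period $t$ the manager orders $o_t\ge0$ and receives $o_{t-L}$. A demand $d_t\ge0$ is then drawn independently from an unknown distribution $F$. The stock on hand, the sales and the leftover are
$$I_t=J_{t-1}+o_{t-L},\qquad y_t=\min\{I_t,d_t\},\qquad J_t=I_t-y_t .$$
The manager observes $y_t$ but not $d_t$, and pays $hJ_t+p(d_t-y_t)$. As in [1], we subtract the uncontrollable term $pd_t$ and work with the *pseudo-cost*
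$$C_t=hJ_t-py_t .$$

**Base-stock policies.** The *inventory position* is the stock plus all outstanding orders. The base-stock policy with level $x$ raises the position to $x$ in every period. Let $g^x=\mathbb E[\lim_n\frac1n\sum_{t\le n}C_t]$ be its long-run average pseudo-cost. Fix a minimizer $x^*$ of $g^x$ on $[0,U]$ and put $g^*=g^{x^*}$. Lemma 1 shows that these objects exist.

**Regret.** We define
$$\mathrm{Regret}(T)=\mathbb E\Big[\sum_{t=1}^TC_t\Big]-Tg^* .$$
When $F$ has a finite mean, this equals the regret in true costs studied in [1].

### 1.2 Main results

Let $q=h/(h+p)$. The notation $\tilde O$ hides absolute constants and a fixed power of $\log\big(2T(L+1)(p/h+h/p)\big)$. It hides nothing that depends on $F$.

**Theorem 1.** *For every distribution $F$ on $[0,\infty)$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le\tilde O\left((h+p)U+\frac{U\sqrt{hpT}}{1+qL}\right).$$

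**Theorem 2.** *Consider any algorithm, even one that observes past demands without censoring. Let $s=2+\log(1+2qL)$.*

*(a) If $T\ge s/(q(1-q))$, then for some $F$ supported on $\{0,U\}$,*
$$\mathrm{Regret}(T)\ge\frac1{800\sqrt s}\cdot\frac{U\sqrt{hpT}}{1+qL}.$$

*(b) If $T\ge L\ge1$, then $\mathrm{Regret}(T)\ge pU/2$ for some $F$.*

If the condition in (a) fails, then $\sqrt{hpT}\le(h+p)\sqrt s$. Hence Theorem 1 is tight up to logarithms for all $p\ge h$ and $T\ge L\ge1$. Its $\sqrt T$ term is tight for all $h,p$ once $T$ is large.

The bound decreases in $L$ because a base-stock policy with level at most $U$ sells at most $U/(L+1)$ per period on average. If $U$ grows in proportion to $L$ and $h,p$ are fixed, Theorem 1 gives $\tilde O(L+\sqrt T)$, whereas the leading term in [1] is $\tilde O(L^2\sqrt T)$.

All orders of Algorithm 1 lie in $[0,U]$, but its inventory position may exceed $U$. A simpler variant avoids this, and its leading term contains neither $L$ nor logarithms.

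**Theorem 3.** *For every $F$, Algorithm 1 with its parameter $R$ set to $U$ keeps the inventory position at most $U$ and satisfies*
$$\mathrm{Regret}(T)\le67\,U\sqrt{hpT}+\tilde O\big((h(L+1)+p)U\big).$$

By Theorem 2, this leading term is optimal up to an absolute constant when $p\ge hL$.

### 1.3 Comparison to related work

The main theorem of [1] gives $\tilde O\big(\max(h,p)(DU^2+(L+1)U\sqrt T)\big)$, assuming $F(0)>0$ and $D<\infty$. Its authors conjectured that a dependence on $D$ may be unavoidable. Theorem 1 shows that it can be avoided.

The later bounds for this benchmark that we know of remain linear in $L$. Lyu, Zhang and Xin [14] match the rate of [1] and also treat capped base-stock policies, which we do not. Zhang et al. [18] obtain $\tilde O(L\max(h,p)U\sqrt T)$ in a general framework. Amiri, Sinclair and Udenio [2] treat non-stationary demand and quote [1] for the stationary case. The lower bound in [17] is $\Omega(\sqrt T)$ and does not identify the dependence on $L$.

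The closest work is that of Chen, Jiang, Zhang and Zhou [5], who also allow random supply. They prove regret $\tilde O(L+\sqrt T)$ against the best *constant-order* policy. They assume bounded demand and a known upper bound on the best order whose mean supply is below the mean demand, and their constants depend on the instance. Against the optimal policy, their bound has an extra term of order $T\gamma^L$, with an instance-dependent $\gamma<1$.

Constant orders alone cannot give Theorem 1. Take $h=p=1$ and $U=L+1$, and let demand be $0$ with probability $\alpha=1/(8U^2)$ and $1$ otherwise. The level $U$ loses no sales and has true cost $1/(8U)$ per period. A stable constant order $r$ loses $\Delta=1-\alpha-r$ per period. By the second identity in (11) below, with $k=1$, it holds at least $\alpha r^2/(2\Delta)$ on average. Its true cost is therefore at least $1/(4U)$, so its regret is linear in $T$.

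Several of our ingredients are borrowed:

- The convexity bound in Lemma 3 comes from Goldberg et al. [7] and Xin and Goldberg [16].
- Playing the largest surviving constant order and simulating the smaller ones is the idea of [5].
- Sample-path derivatives in the base-stock level appear in [8, 11, 17]. Projected gradient descent is from [19], and treating excess inventory as a queue is from [10].
- Min-plus recursions [3], effective bandwidths [12] and Kingman's second-moment argument [13] are standard in queueing theory.
- The scale-by-scale counting in Appendix B follows the method used for greedy lattice animals [6, 15].

## 2 Min-plus formulation and some key technical results

Throughout, we write
$$\ell=L+1,\qquad \bar r=U/\ell,\qquad \kappa=p/h,\qquad k=\lceil\kappa\rceil,\qquad m=\ell+k .$$
Let $N=2T\ell(\kappa+1/\kappa)$ and $\Lambda=\lceil A\log N\rceil$, where $A$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $A$. We use freely that $e^{-\Lambda/32}$ is smaller than any fixed negative power of $N\Lambda$. *With high probability* means with probability at least $1-N^{-4}$. Set
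$$M=5k\bar r,\quad B=\Lambda^2M,\quad \epsilon=B/\ell,\quad \sigma^2=\Lambda^5k\kappa\epsilon^2,\quad R=\min\{U,4\Lambda^6M\}.$$
If $R<U$, then $\ell>20\Lambda^6k$, and in particular $\kappa\le k\le\ell$ and $\epsilon\le\bar r$.

Let $d$ denote a generic demand and let $D_n=d_1+\dots+d_n$. The expected time to sell $z$ units is $\tau(z)=\sum_{n\ge0}\mathbb P(D_n<z)$. The function $\tau$ is nondecreasing and subadditive.

Under base-stock level $x$, a unit sold in period $t$ is replaced in period $t+\ell$. Number the periods so that the first delivery is in period 1. The cumulative sales $S_t$ then satisfy, for $t\ge1$,
$$S_t=\min\{S_{t-1}+d_t,\;S_{t-\ell}+x\},\qquad J_t=x-(S_t-S_{t-\ell}).\tag{1}$$
The initial values $-x\le S_{-L}\le\dots\le S_0=0$ encode the initial pipeline. They are all zero if the first order is $x$.

**Lemma 1 (Steady state).** *The system (1) has a stationary version. Let $r^x$ and $J^x$ be its mean sales and mean leftover. Then $\mathbb ES_n/n\to r^x$ for all initial values, $x=J^x+\ell r^x$, and*
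$$g^x=hJ^x-pr^x=hx-(h\ell+p)r^x=(h+p/\ell)J^x-px/\ell .\tag{2}$$
*Moreover, $g^x$ is continuous in $x$, and $r^x\le\min\{x/\ell,\ \mathbb E\min(d,x)\}$.*

*Proof.* The last $L$ sales form a Feller chain on a compact set, so a stationary law exists. Under that law, the ergodic theorem shows that $S_n/n$ converges almost surely to a bounded limit with mean $r^x$.

By induction in (1), two solutions driven by the same demands differ by at most $x$. The limit therefore does not depend on the initial values. The second equation of (1) now gives $x=J^x+\ell r^x$ and (2).

With zero initial values, $S_n$ is $\lceil n/\ell\rceil$-Lipschitz in $x$, which gives continuity. The last claim follows from $J^x\ge0$ and $y_t\le\min(d_t,x)$. ∎

Since $g^*\le g^0=0$, we obtain
$$J^{x^*}\le\kappa\bar r,\qquad 0\le-g^*\le p\min\{\bar r,\ \mathbb E\min(d,U)\}.\tag{3}$$

The *even start* is given by $S_t=tx/\ell$ for $-L\le t\le0$. It corresponds to $\ell$ initial deliveries of size $x/\ell$. Under the even start, $H_t=tx/\ell-S_t$ satisfies
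$$H_t=\max\{H_{t-1}+x/\ell-d_t,\;H_{t-\ell}\},\qquad H_t=0\text{ for }t\le0.\tag{4}$$
Also $J_t=H_t-H_{t-\ell}$, and $\ell\,\mathbb EH_n/n\to J^x$.

**Lemma 2 (Even start).** *If $g^x\le0$, then under the even start $\mathbb E\sum_{t=1}^nC_t\le ng^x+px$.*

*Proof.* In the stationary version, $\tilde H_t=tx/\ell-S_t$ obeys the recursion in (4) and has mean $tJ^x/\ell$ for $t\ge-L$. Its initial values are independent of future demands, and their means are at least $-LJ^x/\ell$.

The solution of the recursion is convex and nondecreasing in the initial values, and it commutes with adding a constant to them. Jensen's inequality therefore gives $\mathbb EH_t\le(t+L)J^x/\ell$. Hence
$$\mathbb E\sum_{t=1}^nC_t=h\sum_{t=n-L}^n\mathbb EH_t+p\,\mathbb EH_n-\frac{pnx}\ell\le ng^x+(h\ell+p)J^x .$$
By (2), $g^x\le0$ means $(h\ell+p)J^x\le px$. ∎

### 2.1 Constant orders and the effective demand rate

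For a rate $r\ge0$, define
$$X_j(r)=jr-D_j,\quad Q_n(r)=\max_{0\le j\le n}X_j(r),\quad W(r)=\mathbb EQ_\ell(r),\quad c(r)=hW(r)-pr .$$
After $n$ consecutive deliveries of size $r$ to an empty shelf, the leftover has the law of $Q_n(r)$. The function $W$ is convex and nondecreasing. Fix a minimizer $r^*$ of $c$ on $[0,\bar r]$.

**Lemma 3 (Convexity bound, after [7, 16]).** *For every $x$, we have $J^x\ge W(r^x)$. Consequently $g^*\ge c(r^*)$.*

*Proof.* In the stationary system, $J_t\ge\max_{0\le j\le\ell}\sum_{i=t-j+1}^t(y_{i-\ell}-d_i)$. The sales in this expression occur by period $t-\ell$, so they are independent of the demands in it. Condition on those demands and apply Jensen's inequality. ∎

For $s>0$, define the *effective demand rate* $\nu(s)=-s\log\mathbb Ee^{-d/s}$. It is nondecreasing in $s$, and
$$\mathbb Ee^{X_n(r)/s}=e^{n(r-\nu(s))/s}.$$

**Lemma 4 (Tail bound).** *Suppose $\mathbb P(Q_n(r)>u)\le1/4$, where $u>0$, and let $s\ge u+r$. Then $\mathbb Ee^{Q_n(r)/s}\le e^3$ and $r\le\nu(s)+3s/n$.*

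*Proof.* Upward steps of the walk are at most $r$. After first exceeding $js$, the walk must rise by more than $u$ to exceed $(j+1)s$. The strong Markov property gives $\mathbb P(Q_n(r)>js)\le4^{-j}$. Thus
$$\mathbb Ee^{Q_n(r)/s}\le\sum_{j\ge0}e^{j+1}4^{-j}<e^3 .$$
The second claim follows from $X_n\le Q_n$. ∎

Both $r=r^*$ and $r=r^{x^*}$ satisfy $W(r)\le\kappa\bar r$. For the first, use $c(r^*)\le0$. For the second, use Lemma 3 and (3). Markov's inequality and Lemma 4, with $u=4\kappa\bar r$ and $s=M$, yield
$$\max\{r^*,r^{x^*}\}\le\nu(M)+3M/\ell .\tag{5}$$

### 2.2 A dichotomy between constant orders and base-stock levels

In this subsection $R<U$.

**Definition (Calibrated rate).** A number $b\in[0,2\bar r]$ is *calibrated* if
$$\min\{2\bar r,\nu(2M)\}\le b\le\nu(2\Lambda M)+6\Lambda M/\ell .$$
Given $b$, put
$$\rho=(b-\epsilon)^+,\qquad Y=\max_{0\le i\le j\le k}\big(X_j(\rho)-X_i(\rho)\big).$$
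Thus $Y$ is the largest leftover during $k$ deliveries of size $\rho$ to an empty shelf, and $0\le Y\le k\rho\le M$.

**Lemma 5.** *If $b$ is calibrated, then $r^*\le\rho+2\epsilon$ and $x^*\le\ell\rho+2B$. Moreover, for all $u\ge0$ and integers $i\ge0$,*
$$\mathbb P\Big(\sup_{j\ge i}X_j(\rho)>u\Big)\le\exp\Big(-\frac{\Lambda u}{2B}-\frac{\Lambda i}{4\ell}\Big).\tag{6}$$

*Proof.* By (5), both $r^*$ and $r^{x^*}$ are at most $b+3M/\ell$. This gives the first claim. It also gives the second, because $x^*=\ell r^{x^*}+J^{x^*}\le\ell b+4M$.

If $\rho=0$, then (6) is trivial. Otherwise
$$\mathbb Ee^{(\rho-d)/(2\Lambda M)}\le e^{(3-\Lambda/2)/\ell}\le e^{-\Lambda/(4\ell)} .$$
Apply Ville's inequality to the supermartingale $e^{X_j(\rho)/(2\Lambda M)}$, $j\ge i$. ∎

The next lemma is our main structural result.

**Lemma 6 (Dichotomy).** *Let $b$ be calibrated, with $\rho\le\bar r$.*

*(a) If $r^*>\rho$, then $\mathbb EY^2\le\sigma^2/2$.*

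*(b) If $\mathbb EY^2\le2\sigma^2$, then $|x^*-\ell\rho|\le R/2$.*

If $r^*\le\rho$, Lemma 3 lets us compete with $g^*$ using constant orders in $[0,\rho]$, all of which are stable by (6). Otherwise, part (a) shows that the observable quantity $Y$ is small. Part (b) shows that a small $Y$ locates $x^*$. The proof is in Appendix B.

## 3 Algorithm design

**Challenges and main ideas.** Stock cannot be discarded, so one large order is costly if demand is slow. We first probe with orders of doubling size, which removes the dependence on $D$. A constant order slightly above the demand rate is also costly, because the excess accumulates for $L$ periods before it can be corrected. We therefore calibrate the rate with bursts of doubling length. Finally, we learn the best constant order while testing which side of Lemma 6 applies.

**Simulating smaller rates.** Suppose that every delivery in some stretch of periods is at least $r$. Let $V_t=(V_{t-1}+r-d_t)^+$ start from zero at the beginning of the stretch. By induction, $V_{t-1}+r\le I_t$. If $y_t<d_t$, then $y_t=I_t$, so replacing $d_t$ by $y_t$ does not change $V_t$. Thus $V_t$ can be computed from sales, as observed in [5].

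**Algorithm description.** There are two subroutines. Each starts from an empty system and numbers the periods so that its first delivery is in period 1.

*Gradient$(a,a')$.* Order $a/\ell$ in each of the periods $1-L,\dots,1$. Set $z_1=a$ and $\eta=(a'-a)/\sqrt{hpT}$.

A period $t\ge1$ is *masked* if one of the previous $L$ periods was counted. It is *counted* if it is not masked and $J_t=0$. Put
$$G_t=\begin{cases}0&\text{if $t$ is masked},\\-p&\text{if $t$ is counted},\\h&\text{otherwise},\end{cases}\qquad z_{t+1}=\Pi_{[a,a']}(z_t-\eta G_t),$$
where $\Pi$ denotes projection. In each period $t\ge2$, raise the inventory position to $z_t$ if it is below $z_t$.

The quantity $G_t$ is the cost of one extra unit, which waits on the shelf, sells at the first stockout, and is then reordered.

*Eliminate$(\rho)$.* Let $\mathcal G=\{i\rho/T:i=0,\dots,T\}$ and $w=\Lambda^2B(\sqrt{hpT}+h\ell)$. Set $\rho_j=\rho$ for $j\le0$. In period $t$, order $\rho_{t-1}$.

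After period $j\ge1$, consider the rates $r\in\mathcal G$ with $r\le\rho_{j-1}$. For each, simulate the leftovers $V_t(r)$ from $V_0(r)=0$ and compute
$$\hat C_j(r)=h\sum_{t=1}^jV_t(r)-pjr .$$
Let $\rho_j$ be the largest of these rates whose value is within $4w$ of the smallest value.

**Algorithm 1.** The inputs are $U,L,T,h,p$. Stop as soon as $T$ periods have elapsed.

1. **Probing.** For $z=2^{-i}R$, with $i=\lceil\log_2T\rceil,\dots,1,0$:
   - Run $\Lambda$ trials. In each, order $z$ once and wait until it is sold out.
   - The size $z$ *passes* if at least $3\Lambda/8$ trials sell out within their first $4m$ periods on the shelf.
   - If the smallest size fails, never order again. If a later size $z$ fails, run Gradient$(0,z)$ to the end.

   If all sizes pass and $R=U$, run Gradient$(0,U)$ to the end.

2. **Calibration.** Set $b=2\bar r$. For $n=2,4,\dots,2^{\lceil\log_2\ell\rceil}$:
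   - Run $\Lambda$ trials. In each, order $b$ for $n$ consecutive periods and wait until the system is empty.
   - Replace $b$ by the largest $r\le b$ whose simulated leftover after the $n$th delivery is at most $\Lambda M$ in all these trials.

3. **Elimination.** Set $\rho=(b-\epsilon)^+$ and run Eliminate$(\rho)$.

4. **Switching.** Let $n_1=\lceil\ell^2/(k\kappa)\rceil$ and $n_0=kn_1$. After period $n_0$ of Step 3, check whether $\rho_{n_0}=\rho\le\bar r$. If so, compute the copies $Y_1,\dots,Y_{n_1}$ of $Y$ from consecutive blocks of $k$ periods. If in addition $\frac1{n_1}\sum_iY_i^2\le\sigma^2$, stop ordering until the system is empty, and then run Gradient$(a,a')$ with
$$a=(\ell\rho-R/2)^+,\qquad a'=\min\{U,a+R\}.$$
In every other case, continue Step 3 to the end.

## 4 Regret analysis: Proof of Theorems 1 and 3

The regret of a set of periods is the sum of $C_t-g^*$ over that set. The following guarantees for the two subroutines are proved in Appendix C.

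**Lemma 7 (Gradient descent).** *Suppose $0\le a<a'\le U$, $x^*\in[a,a']$ and $\tau(a'-a)\le32m$. Over any fixed number of periods not exceeding $T$, the expected regret of Gradient$(a,a')$ is at most*
$$(a'-a)\big(67\sqrt{hpT}+4(h\ell+p)\big)+2pU .$$

**Lemma 8 (Elimination).** *Suppose $R<U$ and $b$ is calibrated. Let $c_{\min}=\min_{[0,\rho]}c$. For every stopping time $\theta\le T$, Eliminate$(\rho)$ satisfies*
$$\mathbb E\sum_{t=1}^\theta(C_t-c_{\min})\le O(\Lambda w).$$
*If $r^*>\rho$, then with high probability $\rho_j=\rho$ for all $j\le T$.*

Every order is at most $U$, so the regret never exceeds $(h+p)UT^2$. When a test below returns a wrong answer, we charge this amount for the rest of the horizon. These charges total $O((h+p)U)$ in expectation.

Each trial and each subroutine starts at a stopping time and sees fresh i.i.d. demands. We bound its regret conditionally on a past in which all earlier answers were correct.

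**Probing.** Let $\pi(z)=\mathbb P(D_{4m}\ge z)$. By Hoeffding's inequality, with high probability every size that passes has $\pi(z)\ge1/4$, and a size that fails has $\pi(z)\le1/2$.

If $\pi(z)\ge1/4$, then $\tau(z)\le16m$ and $\tau(2z)\le32m$.

If $\pi(z)\le1/2$, then $\mathbb Ee^{-D_{4m}/z}\ge1/(2e)$. For $x\ge z$, Lemma 1 gives
$$\frac{r^x}x\le\mathbb E\min\{1,d/z\}\le\frac{1-\mathbb Ee^{-d/z}}{1-1/e}\le\frac{\log(2e)}{4m(1-1/e)}<\frac1m .$$
Since $h\ell+p\le hm$, equation (2) gives $g^x>0$. Hence $x^*<z$.

Every call to Gradient in Step 1 therefore meets the hypotheses of Lemma 7, with $a'-a\le R$. If the smallest size fails, then $-g^*\le pR/T$, and ordering nothing has regret at most $pR$.

It remains to bound the regret of the trials. If $d$ is not identically zero, Wald's identity gives $\tau(z)\,\mathbb E\min(d,U)\le z+U$. If it is identically zero, then $g^*=0$. In both cases, (3) shows that a trial has expected regret at most
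$$hz\min\{\tau(z),T\}+3pU .$$
The smallest size has $zT\le R$, and every later size tried has $\tau(z)\le32m$. The sizes sum to at most $2R$. All trials together have expected regret $O(\Lambda hmR+\Lambda^2pU)$.

When $R=U$, only Step 1 is used, and the position never exceeds $U$. Together with Lemma 7, this proves Theorem 3.

For the remaining steps, $R<U$ and $\tau(R)\le16m\le32\ell$. We first record the cost of emptying the shelf. Suppose no orders are outstanding and the stock $V$ satisfies $\mathbb EV^2\le B^2$. By subadditivity of $\tau$, waiting until it is sold has expected regret at most
$$\mathbb E\big[(hV+p\bar r)\cdot32\ell(1+V/R)\big]\le64(h\ell B+pU).\tag{7}$$

**Calibration.** Let $r_0=\min\{2\bar r,\nu(2M)\}$. We claim that with high probability, after every stage $n$,
$$b\ge r_0\qquad\text{and}\qquad\mathbb P(Q_n(b)>\Lambda M)\le1/4.\tag{8}$$
The probability in (8) is over fresh demands, with $b$ held fixed. Both statements hold initially with $n=1$.

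By Ville's inequality, $\mathbb P(Q_n(r_0)>\Lambda M)\le e^{-\Lambda/2}$. A union bound over the trials proves the first statement.

A fixed rate violating the second statement survives all trials of the stage with probability at most $(3/4)^\Lambda$. The violating rates form an upper interval, and survival is monotone in the rate. By a monotone limit, the same bound holds for the event that some violating rate survives. This proves (8).

The last stage has $n\ge\ell$. Lemma 4 with $s=2\Lambda M$ then shows that the final $b$ is calibrated.

For the regret, note that $Q_n(b)$ is at most the sum of two copies of $Q_{n/2}(b)$. Apply (8) for the previous stage and Lemma 4. Every leftover during a burst then has second moment $O(\Lambda^2M^2)$, which is at most $B^2$. The burst is fully delivered within $3\ell$ periods. With (7), each trial has expected regret $O(h\ell B+pU)$. There are at most $\Lambda^2$ trials.

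**Elimination and switching.** The $Y_i$ are i.i.d. functions of the demands, whether or not the algorithm computes them. We have $Y_i^2\le M^2$ and $M^2/n_1\le\sigma^2/\Lambda^9$. By Bernstein's inequality, with high probability
$$\Big|\frac1{n_1}\sum_iY_i^2-\mathbb EY^2\Big|\le\frac{\mathbb EY^2+\sigma^2}4 .\tag{9}$$

The $L$ periods before the first delivery of Step 3 have regret at most $pU$. Let $\theta$ be the last period of Step 3, determined by the switch or by the end of the horizon. By Lemma 8, periods $1,\dots,\theta$ have expected regret at most
$$O(\Lambda w)+(c_{\min}-g^*)\,\mathbb E\theta .$$
There are two cases.

- If $r^*\le\rho$, then $c_{\min}\le g^*$ by Lemma 3.
- If $r^*>\rho$, then $\rho<\bar r$, and Lemmas 3 and 5 give $c_{\min}-g^*\le c(\rho)-c(r^*)\le2p\epsilon$. By Lemma 6(a), Lemma 8 and (9), with high probability the algorithm switches at time $n_0$ if it reaches that time. Thus $\mathbb E\theta\le n_0+1\le3\ell^2/\kappa$, and $(c_{\min}-g^*)\mathbb E\theta\le6h\ell B$.

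After a switch, the $L$ outstanding orders are each at most $\rho$. The leftovers are bounded by those of the constant order $\rho$, whose second moments are at most $B^2$ by (6). With (7), emptying the system contributes $O(h\ell B+pU)$ to the expected regret.

If the algorithm switches and (9) holds, then $\mathbb EY^2\le2\sigma^2$. Lemma 6(b) gives $x^*\in[a,a']$, so Lemma 7 applies with $a'-a\le R$.

**Summing up.** We have $h\ell M\le5(h+p)U$ and $hmR=O(\Lambda^6(h+p)U)$. When $R<U$, we also have $\Lambda w\le R\sqrt{hpT}+5\Lambda^5(h+p)U$. Adding all contributions,
$$\mathrm{Regret}(T)\le O\big(R\sqrt{hpT}+\Lambda^7(h+p)U\big).$$
Finally, $R\le20\Lambda^6U\min\{1,k/\ell\}$, and
$$\min\{1,k/\ell\}\le\frac{2k}{k+\ell}\le\frac{2(1+\kappa)}{\kappa+\ell}=\frac2{1+qL}.$$
This proves Theorem 1. ∎

## 5 Lower bound: Proof of Theorem 2

(a) Let $\delta=\sqrt{q(1-q)/(16sT)}$. The condition on $T$ gives $\delta\le q(1-q)/(4s)$. Under $\mathbb P_\pm$, let demand be $U$ with probability $q_\pm=q\pm\delta$ and $0$ otherwise. Put
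$$X=\frac1{TU}\sum_{t=1}^T\min\{I_t,U\}\in[0,1],\qquad\alpha=\frac1{1+2qL},\qquad\Phi=(h+p)\delta TU=\frac{U\sqrt{hpT}}{4\sqrt s}.$$
Since $d_t$ is independent of $I_t$,
$$\mathbb E_\pm[C_t\mid I_t]\ge\big(h(1-q_\pm)-pq_\pm\big)\min\{I_t,U\}=\mp(h+p)\delta\min\{I_t,U\}.$$

Under $\mathbb P_+$, the base-stock level $U$ runs in cycles of mean length $L+1/q_+$ and mean pseudo-cost $U(h/q_+-h-p)$. Hence $g^U=-(h+p)\delta U/(1+q_+L)$, and $Tg^*\le-\alpha\Phi$. Under $\mathbb P_-$ we use $g^*\le0$. Therefore
$$\mathrm{Regret}_-\ge\Phi\,\mathbb E_-X,\qquad\mathrm{Regret}_+\ge\Phi\,(\alpha-\mathbb E_+X).$$
If $\mathbb E_-X\ge\alpha/100$, the first inequality proves the claim. Suppose instead that $\mathbb E_-X<\alpha/100$.

Write the one-period likelihood ratio as $1+Z$. Since $q_-(1-q_-)\ge q(1-q)/2$, we have
$$\mathbb E_-Z=0,\qquad|Z|\le1/s,\qquad\mathbb E_-Z^2\le1/(2sT).$$
Thus $\mathbb E_-(1+Z)^s\le\mathbb E_-e^{sZ}\le1+s^2\mathbb E_-Z^2\le e^{s/(2T)}$. The likelihood ratio of all $T$ demands therefore has $s$-norm at most $e^{1/2}$. Internal randomness of the algorithm does not change this ratio. Using Hölder's inequality, $s\ge2$ and $\alpha^{-1/s}\le e$, we get
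$$\mathbb E_+X\le e^{1/2}(\alpha/100)^{1-1/s}\le e^{3/2}\alpha/10<\alpha/2 .$$
So $\mathrm{Regret}_+\ge\alpha\Phi/2$, which proves the claim.

(b) Let demand equal $U/\ell$ in every period. The level $U$ has zero long-run true cost. Every algorithm loses all demand in the first $L$ periods, at a cost of $pLU/\ell\ge pU/2$. ∎

## 6 Conclusions

For $p\ge h$ and $T\ge L\ge1$, we determined the minimax regret against the best base-stock policy up to logarithms, with no assumption on the demand distribution.

Some questions remain. We have not optimized the logarithms, and Steps 2–4 are used only when $L$ exceeds $\lceil p/h\rceil$ by a polylogarithmic factor. For moderate lead times, Theorem 3 is the more useful guarantee. Our lower bound does not match the additive term when $p\ll h$. We also do not know whether the rate of Theorem 1 is achievable against the optimal policy.

## A Concentration bounds

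We use four classical inequalities. See [4] for the first two.

- **Hoeffding.** The average of $n$ independent $[0,1]$-valued variables deviates from its mean by at least $u$ with probability at most $2e^{-2nu^2}$.
- **Bernstein.** Let $\xi_i$ be independent and centered, with $|\xi_i|\le\beta$ and total variance at most $v$. Then $\mathbb P(|\sum_i\xi_i|>\sqrt{2v\Lambda}+\beta\Lambda)\le2e^{-\Lambda}$.
- **Ville.** A nonnegative supermartingale satisfies $\mathbb P(\sup_{j\ge i}Z_j\ge u)\le\mathbb EZ_i/u$.
- **Doob.** A nonnegative submartingale satisfies $\|\max_{j\le n}Z_j\|_2\le2\|Z_n\|_2$.

In the next two appendices, we extend the demands to a two-sided i.i.d. sequence and write
$$V_{t,i}(r)=\sup_{0\le j\le i}\ \sum_{s=t-j+1}^t(r-d_s),\qquad0\le i\le\infty .$$

## B Proof details for Lemma 6

### B.1 Proof of part (a)

If $\rho=0$, then $Y=0$. So assume $0<\rho<r^*$. Then $b=\rho+\epsilon<2\bar r$, and calibration gives $b\ge\nu(2M)$. With (5),
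$$\nu(2M)-\epsilon\le\rho\le\nu(M)+3M/\ell .$$

**Step 1: the drift is small.** Let $Z=e^{(\rho-d)/(2M)}$. The two inequalities above give
$$\mathbb EZ\ge1-\epsilon/(2M),\qquad\mathbb EZ^2\le e^{3/\ell}\le1+6/\ell .$$
Hence $\mathbb E(1-Z)^2\le2\epsilon/M$. For $u\ge0$, we have
$$\min\{d-\rho,u\}\le2M(1-Z)+(2M+4u)(1-Z)^2 .$$
When $Z\ge1/2$, this follows from $-\log Z\le(1-Z)+(1-Z)^2$. When $Z<1/2$, it follows from $4(1-Z)^2\ge1$.

Put $\Delta(u)=\mathbb E\min\{d-\rho,u\}$ and $\bar\Delta=9\Lambda^2\epsilon$. Taking expectations,
$$\Delta(u)\le\epsilon\Big(5+\frac{8u}M\Big)\le\bar\Delta\Big(1+\frac uB\mathbf 1\{u>B\}\Big).\tag{10}$$

**Step 2: busy periods are short.** Let $V_t=V_{t,\infty}(\rho)$, and let $K_t$ be the smallest $j$ attaining this supremum. By (6), these are well defined and stationary, with
$$\mathbb P(V_t>u)\le e^{-\Lambda u/(2B)},\qquad\mathbb P(K_t\ge i)\le e^{-\Lambda i/(4\ell)} .$$

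Since $c(r^*)\le c(\rho)$, we have $W(r^*)-W(\rho)\le\kappa(r^*-\rho)$. Evaluating the maximum at $j=K_0$ gives
$$W(r^*)-W(\rho)\ge(r^*-\rho)\,\mathbb E[K_0\mathbf 1\{K_0\le\ell\}].$$
Therefore $\mathbb EK_0\le\kappa+O(\ell e^{-\Lambda/4})\le2\kappa$.

Let $\xi_t=(V_t/B)\mathbf 1\{V_t>B\}$. The tail bounds give $\|\xi_t\|_2=O(e^{-\Lambda/4})$, $\|K_0\|_2=O(\ell)$ and $\|V_0\|_2\le B$. By Cauchy–Schwarz and $\bar\Delta\ge B/\ell$,
$$\mathbb E[K_0\xi_0]\le\kappa,\qquad\mathbb E[V_0\xi_t]\le\kappa\bar\Delta .$$

**Step 3: two stationarity identities.** We have $V_t-V_{t+1}=\min\{d_{t+1}-\rho,V_t\}$, whose conditional mean given the past is $\Delta(V_t)$. Also $K_1V_1=(K_0+1)V_1$. Stationarity of $K_tV_t$ and of $V_t^2$ gives, respectively,
$$\mathbb EV_0=\mathbb E[K_0\Delta(V_0)],\qquad\mathbb E(V_k-V_0)^2=2\sum_{t=0}^{k-1}\mathbb E[V_0\Delta(V_t)].\tag{11}$$
By (10) and Step 2, the first identity yields $\mathbb EV_0\le3\kappa\bar\Delta$. The second then yields $\mathbb E(V_k-V_0)^2\le8k\kappa\bar\Delta^2$. Since $V_k-V_0\ge X_k(\rho)$,
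$$\mathbb E\big(X_k(\rho)^+\big)^2\le8k\kappa\bar\Delta^2 .\tag{12}$$

**Step 4: passing to $Y$.** We omit the argument $\rho$. If $k=1$, then $Y=X_1^+$ and (12) bounds $\mathbb EY^2$ directly.

Let $k\ge2$, so that $k\le2\kappa$. Replace each demand by $\min(d,M)$. As $k\rho\le M$, this changes none of $Y$, $Q_k$ and $X_k^+$. The walk now has drift $-\Delta(M-\rho)\ge-\bar\Delta$. Hence
$$(X_j+j\bar\Delta)^+\qquad\text{and}\qquad X_j-\min_{i\le j}X_i+j\bar\Delta$$
are nonnegative submartingales. Moreover, $X_k-\min_{i\le k}X_i$ has the law of $Q_k$. Applying Doob's inequality twice,
$$\|Y\|_2\le2\|Q_k\|_2+2k\bar\Delta\le4\|X_k^+\|_2+6k\bar\Delta .$$

In both cases $\mathbb EY^2=O(k\kappa\bar\Delta^2)=O(\sigma^2/\Lambda)$. This is at most $\sigma^2/2$ when $A$ is large. ∎

### B.2 Proof of part (b)

Lemma 5 gives $x^*\le\ell\rho+R/2$. For the other direction, let $\delta=\Lambda^3\epsilon$ and $x=\ell(\rho-\Lambda\delta)\le U$. If $x\le0$, then $\ell\rho\le R/2$ and there is nothing to prove. Otherwise, we will show that
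$$J^x\le146\kappa\delta .\tag{13}$$
This suffices. By (2), $-px^*/\ell\le g^*\le g^x$, so
$$x^*\ge x-(\ell/\kappa+1)J^x\ge\ell\rho-(\Lambda+292)\Lambda^5M\ge\ell\rho-R/2 .$$

**Step 1: paths.** A *path* $\gamma$ descends from $n$ by short steps of length $1$ and long steps of length $\ell$, until it reaches a nonpositive integer. Let $\mathcal U(\gamma)$ be the set of points from which it takes a short step. Unrolling (4),
$$H_n=\max_\gamma\sum_{t\in\mathcal U(\gamma)}(\rho-d_t-\Lambda\delta).$$

Divide time into blocks of $k$ periods. Each block carries an independent copy of $Y$. The set $\mathcal U(\gamma)$ consists of at most $n/\ell+1$ intervals, separated by at least $\ell\ge k$ points. It therefore meets each block in an interval, on which the sum of $\rho-d_t$ is at most that block's $Y$. An interval of $u$ points meets at most $(u+2(k-1))/k$ blocks.

Let $\beta$ range over those of the values $k\delta,2k\delta,4k\delta,\dots$ that are less than $M$. There are at most $\Lambda-1$ of them, and
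$$Y\le k\delta+\sum_\beta\beta\,\mathbf 1\{Y>\beta\}.$$
Let $\mu_\beta(\gamma)$ count the blocks with $Y>\beta$ that meet $\mathcal U(\gamma)$. Then
$$H_n\le2(k-1)\delta\Big(\frac n\ell+1\Big)+\sum_\beta\Psi_\beta,\qquad\Psi_\beta=\max_\gamma\big(\beta\mu_\beta(\gamma)-\delta|\mathcal U(\gamma)|\big).\tag{14}$$

**Step 2: one scale.** Fix $\beta$. By Markov's inequality,
$$\pi:=\mathbb P(Y>\beta)\le\frac{2\sigma^2}{\beta^2}=\frac{2k\kappa\delta^2}{\Lambda\beta^2}.$$

Take a path attaining $\Psi_\beta$, and let $\mu=\mu_\beta(\gamma)$. Choose points $t_1>\dots>t_\mu$ of $\mathcal U(\gamma)$, one in each counted block, and put $t_0=n$. Suppose the path takes $v_j$ long steps and $u_j$ short steps from $t_{j-1}$ to $t_j$. Put $f_j=\lfloor u_j/k\rfloor$. Then $\sum_jv_j\le n/\ell$ and $k\sum_jf_j\le|\mathcal U(\gamma)|$.

Set $\lambda=144\kappa\delta/(\Lambda\beta)$, which is at most $1$. We obtain
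$$\frac{\Psi_\beta}\beta-\frac{\lambda n}\ell\le\sum_{j=1}^\mu\Big(1-\lambda v_j-\frac{k\delta}\beta f_j\Big).$$

Given $v_j$, $f_j$ and the block of $t_{j-1}$, the point $t_j$ lies among $2k-1$ consecutive integers. There are thus at most three choices for its block. Any $\mu$ specified distinct blocks all have $Y>\beta$ with probability $\pi^\mu$. Summing over all choices,
$$\mathbb E\exp\Big(\frac{\Psi_\beta}\beta-\frac{\lambda n}\ell\Big)\le\sum_{\mu\ge0}\Big(3e\pi\sum_{v,f\ge0}e^{-\lambda v-k\delta f/\beta}\Big)^\mu .$$
The inner sum is at most $(2/\lambda)\cdot2\beta/(k\delta)$. The ratio of the geometric series is therefore at most $e/6<1/2$. By Jensen's inequality,
$$\mathbb E\Psi_\beta\le\beta\log2+\frac{144\kappa\delta}\Lambda\cdot\frac n\ell .$$

Substitute this in (14), multiply by $\ell/n$, and let $n\to\infty$. Since $k-1\le\kappa$, we obtain (13). ∎

## C Proof details for Theorem 1

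### C.1 Proof of Lemma 7

Write $x=x^*$ and $R'=a'-a$. By (3), the periods before the first delivery have regret at most $pU$. Let the remaining periods be $1,\dots,n$, where $n+L\le T$.

Let $x_t$ be the inventory position after ordering in period $t$, with the convention $x_t=z_t=a$ for $t\le1$. Then $z_t\le x_t\le a'$. Put $O_t=x_t-z_t$. With $S_t=ta/\ell$ for $-L\le t\le0$, the cumulative sales satisfy
$$S_t=\min\{S_{t-1}+d_t,\;S_{t-\ell}+x_{t-L}\},\qquad J_t=x_{t-L}-(S_t-S_{t-\ell}).$$
Let $S_t^*$ and $C_t^*$ refer to the level $x$ under the even start, with the same demands. Put $e_t=S_t^*-S_t$. For $t\le0$ we have $-R'\le e_t\le0$.

**Step 1: comparing sales.** Let $t_1<t_2<\cdots$ be the counted periods. We claim that
$$e_t\le\bar e_t:=\sum_{j:\,t_j\le t}(x-z_{t_j}).$$
The proof is by induction on $t$. If $J_t>0$, then $S_t=S_{t-1}+d_t$. Hence $e_t\le e_{t-1}$, while $\bar e_t=\bar e_{t-1}$.

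If $J_t=0$, then $t\in[t_j,t_j+L]$ for some $j$, and $e_t\le e_{t-\ell}+x-x_{t-L}$. The only counted period in $[t-L,t]$ is $t_j$, so $\bar e_t=\bar e_{t-\ell}+x-z_{t_j}$. The target rises only after counted periods, so $x_{t-L}\ge z_{t-L}\ge z_{t_j}$. This completes the induction.

**Step 2: comparing costs.** Telescoping gives
$$\sum_{t=1}^n(C_t-C_t^*)=h\sum_{t=1}^n(x_{t-L}-x)+h\sum_{t=n-L}^ne_t-h\sum_{t=-L}^0e_t+pe_n .$$
For $n-L\le t\le n$ we have $\bar e_t\le\bar e_n+R'$. Also $\sum_{t=1}^nx_{t-L}\le\sum_{t=1}^nx_t$, since $x_t\ge a$. The right side is therefore at most
$$h\sum_{t=1}^n(z_t-x)+(h\ell+p)\bar e_n+h\sum_{t=1}^nO_t+2h\ell R' .$$

Let $\mathcal V^+$ and $\mathcal V^-$ be the total upward and downward movement of $z_1,\dots,z_{n+1}$. As $z_1=a$, we have $\mathcal V^-\le\mathcal V^+\le\mathcal V^-+R'$.

Group each counted period $t_j$ with the $L$ masked periods after it, in which $z_t=z_{t_j+1}$. Only the last group can be incomplete. Hence
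$$h\sum_{t=1}^n(z_t-x)+(h\ell+p)\bar e_n\le\sum_{t=1}^nG_t(z_t-x)+hL\mathcal V^++hLR' .$$

The projection satisfies $2\eta G_t(z_{t+1}-x)\le(z_t-x)^2-(z_{t+1}-x)^2$. Summing over $t$,
$$\sum_tG_t(z_t-x)\le\frac{R'^2}{2\eta}+p\mathcal V^++h\mathcal V^- .$$
Altogether, on every demand path,
$$\sum_{t=1}^n(C_t-C_t^*)\le\frac{R'^2}{2\eta}+(h\ell+p)\mathcal V^++h\sum_{t=1}^nO_t+3h\ell R'.\tag{15}$$

**Step 3: the target moves little.** There are at least $\mathcal V^-/(\eta h)$ periods with $G_t=h$. There are at least $\mathcal V^-/(\eta p)$ counted periods, and each starts a group of $\ell$ periods. All these periods are distinct and lie in $[1,n+L]$. Thus
$$\mathcal V^-\le\frac{\eta hpT}{h\ell+p}.\tag{16}$$

**Step 4: excess position.** We have $O_1=0$ and $O_{t+1}=(O_t-y_t+z_t-z_{t+1})^+$. Therefore
$$O_t\le\sum_{s<t}(z_s-z_{s+1})^+\,\mathbf 1\{O_{s+1},\dots,O_t>0\}.$$
On the event in the indicator, nothing is ordered in periods $s+1,\dots,t$. For $s+\ell\le i<t$ the pipeline is then empty, so $J_i=x_{i+1}>0$ and $y_i=d_i$. It follows that
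$$\sum_{i=s+\ell}^{t-1}d_i\le x_s-x_t<R' .$$

Given the history through period $s$, the expected number of such $t$ is at most $L+\tau(R')\le65(\ell+\kappa)$. By (16), $h\,\mathbb E\sum_tO_t\le65\eta hpT$.

The expectation of (15) is now at most
$$\frac{R'^2}{2\eta}+66\eta hpT+4(h\ell+p)R'\le R'\big(67\sqrt{hpT}+4(h\ell+p)\big).$$
Finally, Lemma 2 gives $\mathbb E\sum_{t=1}^nC_t^*\le ng^*+pU$. ∎

### C.2 Proof of Lemma 8

For $r\in[0,\rho]$, let $\Gamma(r)=c(r)-c_{\min}$. By (6) and $p\rho\le hM$, we have $0\le\Gamma(r)\le2hB$.

**Step 1: a variance bound.** Fix $r\le\rho$, and let $r'$ minimize $W(u)-2\kappa u$ over $u\in[0,r]$. Then $W(r)-W(r')\ge2\kappa(r-r')$, and so
$$h\big(W(r)-W(r')\big)\le2\big(c(r)-c(r')\big)\le2\Gamma(r).$$

Let $K$ be the smallest index attaining the maximum in $Q_\ell(r')$. If $r'>0$, then $\mathbb EK$ is the left derivative of $W$ at $r'$, so $\mathbb EK\le2\kappa$. If $r'=0$, then $K=0$.

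Put $Z_t=\min\{B,V_{t,\ell}(r)\}$, a function of $d_{t-L},\dots,d_t$. For $i\ge\ell$, the variables $Z_0$ and $Z_i$ are independent. For $0\le i<\ell$, the variable $Z_i'=\min\{B,V_{i,i}(r)\}$ is independent of $Z_0$ and is at most $Z_i$. Thus
$$\mathrm{Cov}(Z_0,Z_i)\le B\,\mathbb E[Z_i-Z_i']\le B\big(W(r)-W(r')+B\,\mathbb P(K>i)\big).$$
The last step uses that $K\le i$ implies $Q_i(r)\ge Q_\ell(r')$. Summing over $i$, a sum of $n$ consecutive terms $Z_t$ has variance at most
$$4nB\big(\ell\,\Gamma(r)/h+\kappa B\big).$$

**Step 2: concentration.** Split $\{1,\dots,j\}$ into blocks of length $\ell$, the last possibly shorter. The odd block sums of $Z_t$ are independent, as are the even ones. Each lies in $[0,B\ell]$. Bernstein's inequality gives, with probability at least $1-4e^{-\Lambda}$,
$$h\Big|\sum_{t=1}^j(Z_t-\mathbb EZ_t)\Big|\le O\Big(\sqrt{j\Gamma(r)\,\Lambda hB\ell}+B\sqrt{\Lambda hpj}+\Lambda hB\ell\Big)\le\frac{j\Gamma(r)+w}2 .$$

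By (6), with high probability the following holds for all $1\le t\le T$: we have $V_{t,\infty}(\rho)\le B$, and every sum of at least $\ell$ consecutive terms $\rho-d_s$ ending at $t$ is nonpositive.

On this event, for every $r\le\rho$, the simulated leftover $V_t(r)=V_{t,t}(r)$ equals $Z_t$ when $t\ge\ell$. Both lie in $[0,B]$ when $t<\ell$. Inequality (6) also gives $T|\mathbb EZ_t-W(r)|\le B$. By a union bound, with high probability
$$|\hat C_j(r)-jc(r)|\le w+j\Gamma(r)/2\qquad\text{for all }j\le T\text{ and }r\in\mathcal G.\tag{17}$$

**Step 3: surviving rates.** Call $r^\circ\in\mathcal G$ *good* if $T\Gamma(r^\circ)\le w$. Rounding a minimizer of $c$ on $[0,\rho]$ down to the grid gives $\Gamma\le p\rho/T$, so a good rate exists. Under (17), for every good $r^\circ$ and every $r\in\mathcal G$,
$$\hat C_j(r^\circ)\le jc_{\min}+\tfrac52w,\qquad\hat C_j(r)\ge jc_{\min}+\tfrac12j\Gamma(r)-w .$$
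By induction, $\rho_j\ge r^\circ$ for all $j$. The elimination rule then gives $\Gamma(\rho_j)\le15w/j$.

If $r^*>\rho$, convexity of $c$ gives $\Gamma(\rho)=0$. Then $\rho$ is good and is never eliminated. This proves the second claim of the lemma.

**Step 4: actual costs.** The delivery in period $t$ is $\rho_{t-\ell}$, and the rates are nonincreasing. Therefore
$$J_t\le V_{t,\ell}(\rho_{t-2\ell})+\sup_{j\ge\ell}\Big(\sum_{s=t-j+1}^t(\rho-d_s)\Big)^+ .$$
By (6), the last term has expectation at most $B/T$, and $\mathbb EJ_\theta\le2B$.

The rate $\rho_{t-2\ell}$ and the event $\{t\le\theta+\ell\}$ are determined before period $t-L$. Given them, $V_{t,\ell}(\rho_{t-2\ell})$ has mean $W(\rho_{t-2\ell})$. The total sales are
$$\sum_{t=1}^\theta y_t=\sum_{t=1}^{\theta+\ell}\rho_{t-2\ell}-\ell\rho-J_\theta .$$
Extend the sum of the nonnegative terms $V_{t,\ell}(\rho_{t-2\ell})$ up to $\theta+\ell$. Using $p\le h\ell$ and $p\rho\le hM$, we obtain
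$$\mathbb E\sum_{t=1}^\theta C_t\le\mathbb E\sum_{t=1}^{\theta+\ell}c(\rho_{t-2\ell})+O(h\ell B).$$

Now write $c=c_{\min}+\Gamma$ and use $c_{\min}\le0$. Bound $\Gamma$ by $2hB$ for the first $2\ell$ terms and on the failure event of (17). Bound the remaining terms by Step 3. This gives
$$\mathbb E\sum_{t=1}^\theta(C_t-c_{\min})\le\sum_{j=1}^T\frac{15w}j+O(h\ell B)=O(\Lambda w).\qquad∎$$
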